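# A Short Convergence Proof for MM in Penalized Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized estimates are often computed by majorization-minimization (MM). The main convergence theorem of Wang (2019) concerns quadratic majorization of a convex objective with a LASSO or elastic net penalty. It states that the objective values decrease to the infimum and that, under a coercivity condition, the iterates converge to a minimizer. This article proves the theorem in three short steps, starting from the fact that any two quadratic surrogates differ by an affine function. The proof uses no subgradients, no Bregman distance, no strong convexity and no estimate of the distance to a solution. The loss itself need not be convex. Of the two nonconvex theorems in the same paper, one is given a short proof, and the other is shown to need an additional hypothesis.

## 1 Introduction

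When a regression or classification model has many candidate predictors, a sparse fit is commonly obtained by adding a penalty to the loss. The resulting objective is not differentiable. The MM algorithm handles it by repeatedly minimizing a simpler upper bound, called a surrogate (Lange, 2016; Schifano et al., 2010). With quadratic majorization (QM), every step is a penalized least squares problem.

Wang (2019) states three convergence theorems for this scheme. We take the main one to be Theorem 6 of that paper, which says that QM reaches the global minimum of a convex problem. Theorems 7 and 8 concern stationary points of nonconvex problems.

There are two established short routes to the convex theorem. Wang writes the surrogate as the objective plus a Bregman distance, and uses subdifferential calculus to verify the SUMMA inequality of Byrne (2008). Convergence of the values is then quoted from Byrne, and convergence of the iterates from a result of Lange (2016) on uniformly strongly convex surrogates.

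The second route is the simplest one we know in the literature. It treats QM as a proximal gradient method (Beck and Teboulle, 2009; Mairal, 2013; Böhm and Daniilidis, 2020; Lu, 2026). A quadratic growth lemma bounds the surrogate from below, and convexity of the loss bounds it from above. Together these bounds show that the distance to each minimizer is nonincreasing.

This article makes three contributions. First, we obtain the basic inequality from one application of convexity along a line segment. Second, we show that convergence of the iterates needs no quadratic estimate: all limit points minimize one and the same surrogate, so they coincide. Third, we prove Wang's Theorem 7 without computing a directional derivative, and we give a counterexample and a correction for Theorem 8.

Section 2 sets up the problem, and Section 3 describes the surrogates. Section 4 states the results. Section 5 compares the proofs and records what is borrowed. The proofs are in the Appendix and use only elementary calculus.

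## 2 Penalized estimation

Let $\phi=(\beta_0,\beta_1,\dots,\beta_p)^\intercal$, where $\beta_0$ is the intercept. The parameter space is $\Theta=J\times\mathbb R^p$ for a nonempty closed interval $J$. Usually $J=\mathbb R$. A bounded $J$ restricts the intercept, and $J=\{0\}$ removes it. Given a loss $L:\mathbb R^{p+1}\to\mathbb R$, we minimize over $\Theta$ the function

$$
F(\phi)=L(\phi)+\sum_{j=1}^p\Big(\alpha p_\lambda(|\beta_j|)+\lambda\frac{1-\alpha}{2}\beta_j^2\Big),\qquad \lambda>0,\quad 0\le\alpha\le1. \tag{1}
$$

**Assumption 1.** The penalty $p_\lambda$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $p_\lambda(0)=0$ and $p_\lambda'(0)>0$. The derivative at $0$ is one-sided.

This is Assumption 1 of Wang (2019), where continuity at the origin is implicit. It holds for the LASSO penalty $p_\lambda(|\theta|)=\lambda|\theta|$ and for the nonconvex SCAD and MCP penalties.

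## 3 MM algorithms

### 3.1 Penalized surrogates

The surrogate at a point $z=(z_0,\dots,z_p)^\intercal$ is

$$
Q(\phi|z)=\ell(\phi|z)+\sum_{j=1}^p\Big(\alpha G(\beta_j|z_j)+\lambda\frac{1-\alpha}{2}\beta_j^2\Big), \tag{2}
$$

where $\ell$ replaces the loss and $G$ replaces the penalty. The penalty may be left unchanged,

$$
G(\theta|\eta)=p_\lambda(|\theta|), \tag{3}
$$

or linearized as in Zou and Li (2008),

$$
G(\theta|\eta)=p_\lambda(|\eta|)+p_\lambda'(|\eta|)\,(|\theta|-|\eta|). \tag{4}
$$

**Algorithm 1.** Choose $\phi^{(0)}\in\Theta$. For $k=0,1,\dots$, put $Q_k=Q(\cdot|\phi^{(k)})$ and let $\phi^{(k+1)}$ minimize $Q_k$ over $\Theta$.

We use the following properties of a surrogate.

- **(P1) Majorization.** $Q(\phi|z)\ge F(\phi)$, with equality at $\phi=z$.
- **(P2) Tangency.** For each $z$, $Q(\phi|z)=F(\phi)+o(\|\phi-z\|)$ as $\phi\to z$.
- **(P3) Continuity.** $Q$ is continuous in $(\phi,z)$, and $F$ is continuous.

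Under (P1),

$$
F(\phi^{(k+1)})\le Q_k(\phi^{(k+1)})\le Q_k(\phi)\qquad\text{for all }\phi\in\Theta. \tag{5}
$$

Taking $\phi=\phi^{(k)}$ shows that $F(\phi^{(k)})$ is nonincreasing.

### 3.2 Quadratic majorization

Suppose $L$ is twice differentiable and

$$
\nabla^2L(\phi)\preceq\omega W\qquad\text{for all }\phi, \tag{6}
$$

where $\omega>0$ and $W$ is symmetric positive definite. This covers both choices in Wang (2019), namely $W=I$, and $W=X^\intercal X/n$ for an $n\times(p+1)$ design matrix $X$ of full column rank. The *QM surrogate* is (2) with the penalty (3) and

$$
\ell(\phi|z)=L(z)+(\phi-z)^\intercal\nabla L(z)+\frac\omega2(\phi-z)^\intercal W(\phi-z). \tag{7}
$$

Here $Q-F=\ell-L$. Thus (P1) follows from Taylor's theorem and (6), (P2) from differentiability of $L$, and (P3) from continuity of $\nabla L$ and $p_\lambda$.

The only terms of $Q(\phi|z)$ that are not affine in $\phi$ are the penalty and $\frac\omega2\phi^\intercal W\phi$. Neither depends on $z$. The QM surrogate therefore has a fourth property.

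- **(P4) Affine differences.** For all $z$ and $w$, the function $Q(\cdot|z)-Q(\cdot|w)$ is affine.

## 4 Convergence analysis

We begin with the convex problem.

**Theorem 1** (Wang, 2019, Theorem 6). *Let $L$ be twice differentiable and satisfy (6), let $p_\lambda$ be the LASSO penalty, and let $F$ be convex on $\Theta$. Run Algorithm 1 with the QM surrogate.*

*(a) The values $F(\phi^{(k)})$ are nonincreasing and tend to $\inf_\Theta F$, which may be unattained or equal to $-\infty$. More precisely,*

$$
F(\phi^{(k)})\le F(\phi)+\frac{Q_0(\phi)-F(\phi)}{k}\qquad\text{for all }\phi\in\Theta,\ k\ge1. \tag{8}
$$

*(b) If the iterates are bounded, they converge to a minimizer of $F$. They are bounded if (i) $L$ is coercive, or (ii) $L$ is bounded below and the intercepts $\beta_0^{(k)}$ are bounded.*

The original statement calls $F$ twice differentiable and convex. The LASSO term has a kink, so differentiability must be read as a condition on $L$. We require convexity only of $F$, which is weaker than convexity of $L$. For example, a nonconvex loss with bounded Hessian qualifies when there is no intercept and the ridge weight $\lambda(1-\alpha)$ is large enough. Condition (ii) covers both an intercept that is constrained and one that merely stays bounded along the run.

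The same proof yields two extensions, which are not needed for Theorem 1.

**Corollary 1.** *(a) In Theorem 1, the iterates converge to a minimizer whenever $F$ has one.*

*(b) Replace the LASSO in Theorem 1 by any penalty satisfying Assumption 1, with $F$ still convex. Then Theorem 1(a) holds. If $\omega W-\nabla^2L$ is positive definite everywhere, bounded iterates converge to a minimizer.*

Part (a) is classical for convex $L$. Bayram (2016) treats the situation of part (b) for least squares with a weakly convex penalty.

For nonconvex problems we take $\Theta=\mathbb R^{p+1}$. A point $w$ is *Dini stationary* if

$$
\liminf_{\tau\to0+}\frac{F(w+\tau\varepsilon)-F(w)}{\tau}\ge0\qquad\text{for every direction }\varepsilon.
$$

For locally Lipschitz $F$, it is *Clarke stationary* if the larger quantity $\limsup_{y\to w,\,\tau\to0+}\{F(y+\tau\varepsilon)-F(y)\}/\tau$ is nonnegative for every $\varepsilon$.

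**Theorem 2** (Wang, 2019, Theorem 7). *Let $L$ and $\ell(\cdot|z)$ be differentiable, and let $\ell$ be jointly continuous. Suppose $\ell(\phi|z)\ge L(\phi)$, with equality at $\phi=z$. Let Assumption 1 hold, and let $G$ be (3) or (4). Then every limit point of Algorithm 1 is Dini stationary for $F$.*

Wang also assumes $\nabla\ell(z|z)=\nabla L(z)$. This is automatic; compare Proposition 1 of Razaviyayn et al. (2013).

Theorem 8 of Wang (2019) drops tangency. It asserts convergence to a Clarke stationary point under these hypotheses:

- $L$ is locally Lipschitz and satisfies (i) or (ii);
- $F$ has finitely many Clarke stationary points;
- $\ell(\cdot|z)$ is strongly convex and strictly majorizes $L$;
- $G(\cdot|\eta)$ is convex and majorizes the penalty.

In that generality the assertion is false.

**Example 1.** Take $p=1$, the LASSO with $\alpha=\lambda=1$, $G$ as in (3), and

$$
L(\phi)=\beta_0^2+\beta_1^2,\qquad \ell(\phi|z)=L(\phi)+3\|\phi-z\|.
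$$

All the listed hypotheses hold, and the origin is the only stationary point of $F$. At $z=(0,1)^\intercal$,

$$
Q(\phi|z)\ge\beta_1^2+\beta_1+3(1-\beta_1)=(\beta_1-1)^2+2\ge2=Q(z|z).
$$

So $z$ is the unique minimizer of the strongly convex function $Q(\cdot|z)$. Started at $z$, the algorithm never moves, although $\nabla F(z)=(0,3)^\intercal$.

The correction restores tangency and states continuity explicitly. It also assumes bounded iterates directly. Condition (i) guarantees this, but condition (ii) does not make $F$ coercive when $\alpha=1$ and the penalty is bounded, as SCAD and MCP are.

**Theorem 3.** *Suppose (P1)–(P3) hold and $Q(\phi|z)>F(\phi)$ for $\phi\ne z$. Suppose $F$ is locally Lipschitz with finitely many Clarke stationary points. If the iterates of Algorithm 1 are bounded, they converge to a Dini, and hence Clarke, stationary point.*

## 5 Discussion

Each of the three proofs of the convex theorem uses majorization, a telescoping argument and a convergent subsequence. The table lists what else they need.

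| Ingredient | Wang (2019) | Proximal gradient proof | This article |
|---|---|---|---|
| Bregman distance and subdifferential sum rule | yes | no | no |
| Strong convexity of the surrogate | yes | yes | no |
| Convexity of $L$, for an upper bound on $Q-F$ | no | yes | no |
| Monotone distances to a minimizer | no | yes | no |

In place of these ingredients we use (P4), and the fact that a strictly convex function has at most one minimizer.

The saving over the original proof is large. The proximal gradient proof is already short, and the saving there lies in the number of ingredients. That proof needs a segment argument, or subgradients, for its quadratic growth lemma, and then combines the lemma with a second quadratic estimate (Böhm and Daniilidis, 2020, Lemmas 3.3 and 3.5). Here the segment argument gives the required inequality at once. In its usual form the proximal gradient proof also omits the case of convex $F$ with nonconvex $L$, which costs nothing here.

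Several components are known.

- Inequality (9) below is due to Byrne (2008), and appears in MM notation as (7.6) of Byrne and Lee (2015). Its Bregman form and the rate (8) go back to Chen and Teboulle (1993).
- Property (P4) is the structure behind the difference-of-convex algorithm. Faust et al. (2023) analyze that algorithm through Bregman distances.
- Evaluating one monotone sequence along two subsequences follows Opial (1967), who applied the idea to distances.
- The limit argument for Theorem 2 is that of Razaviyayn et al. (2013). Only the verification of tangency has been shortened.
- The argument for Theorem 3 is classical; see Schifano et al. (2010) and Lange et al. (2021, Section 2.1).

What this article adds to the convex theorem is the direct passage from (P4) to (9), and the identification of all limit points as minimizers of a single surrogate. We have not seen the theorem proved in this way.

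## Appendix: Proofs

### Proof of Theorem 1

*Step 1: one inequality.* Fix $k$, and put $y=\phi^{(k+1)}$ and $H=F+Q_k-Q_{k+1}$. By (P4), $H$ is convex on $\Theta$. By (P1), $H(y)=Q_k(y)$. For $\phi\in\Theta$ and $0<t\le1$, put $y_t=y+t(\phi-y)\in\Theta$. Minimality of $y$, (P2) at $y$, and convexity of $H$ give, in that order,

$$
Q_k(y)\le Q_k(y_t)=H(y_t)+o(t)\le(1-t)Q_k(y)+tH(\phi)+o(t).
$$

Subtract $(1-t)Q_k(y)$, divide by $t$ and let $t\to0+$. We get $H(\phi)\ge Q_k(y)\ge F(y)$, that is,

$$
F(\phi^{(k+1)})-F(\phi)\le Q_k(\phi)-Q_{k+1}(\phi). \tag{9}
$$

*Step 2: the values.* The values $F(\phi^{(k)})$ are nonincreasing by (5). Adding the first $k$ instances of (9) therefore gives

$$
k\{F(\phi^{(k)})-F(\phi)\}\le Q_0(\phi)-Q_k(\phi)\le Q_0(\phi)-F(\phi).
$$

This is (8). Hence $\lim_kF(\phi^{(k)})\le F(\phi)$ for every $\phi\in\Theta$, which proves (a).

*Step 3: the iterates.* Suppose the iterates are bounded, and fix a limit point $w$. Let $z$ be any limit point. By (a) and continuity, $z$ minimizes $F$ on $\Theta$. By (9), the sequence $Q(z|\phi^{(k)})$ is then nonincreasing. It therefore has the same limit along a subsequence tending to $w$ as along one tending to $z$. By (P3) and (P1),

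$$
Q(z|w)=Q(z|z)=F(z)\le F(\phi)\le Q(\phi|w)\qquad\text{for all }\phi\in\Theta.
$$

So every limit point $z$ minimizes $Q(\cdot|w)$. This function is a positive definite quadratic plus a convex function, so it is strictly convex and has at most one minimizer. The bounded sequence $\phi^{(k)}$ thus has a single limit point, and converges to it.

It remains to check boundedness under (i) and (ii). The penalty sum in (1) is nonnegative, and $F(\phi^{(k)})\le F(\phi^{(0)})$. Under (i), the resulting bound $L(\phi^{(k)})\le F(\phi^{(0)})$ bounds the iterates. Under (ii), the penalty sum is at most $F(\phi^{(0)})-\inf_\Theta L$. This bounds $\beta_1^{(k)},\dots,\beta_p^{(k)}$, and $\beta_0^{(k)}$ is bounded by assumption. ∎

### Proof of Corollary 1

(a) Let $\phi^*$ minimize $F$. Put $y=\phi^{(k+1)}$ and $m=(y+\phi^*)/2$. Minimality of $y$ and (9) give $Q_k(y)\le Q_k(\phi^*)\le Q_0(\phi^*)$. Since $Q_k(\phi)-\frac\omega2\phi^\intercal W\phi$ is convex,

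$$
F(\phi^*)\le Q_k(m)\le\frac{Q_k(y)+Q_k(\phi^*)}{2}-\frac\omega8(y-\phi^*)^\intercal W(y-\phi^*).
$$

Hence $\frac\omega8(y-\phi^*)^\intercal W(y-\phi^*)\le Q_0(\phi^*)-F(\phi^*)$ for every $k$. The iterates are bounded, and Theorem 1(b) applies.

(b) Steps 1 and 2 use only (P1), (P2), (P4) and convexity of $F$. For bounded iterates, Step 3 also uses (P3) and strict convexity of $Q(\cdot|w)=F+\{\ell(\cdot|w)-L\}$. The term in braces has Hessian $\omega W-\nabla^2L$, so it is strictly convex under the stated condition. ∎

### Proof of Theorem 2

We first check (P1)–(P3). The differentiable function $\ell(\cdot|z)-L$ attains its minimum value $0$ at $z$. Its gradient vanishes there, so it is $o(\|\phi-z\|)$.

Under (3), the penalty contributes nothing to $Q-F$. Under (4), write $a=|\theta|$ and $b=|\eta|$. Then

$$
G(\theta|\eta)-p_\lambda(|\theta|)=p_\lambda(b)+p_\lambda'(b)(a-b)-p_\lambda(a).
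$$

This is nonnegative by concavity and vanishes at $\theta=\eta$. By differentiability on $[0,\infty)$ it is $o(|a-b|)$, and $|a-b|\le|\theta-\eta|$. Thus (P1) and (P2) hold. Property (P3) follows from continuity of $\ell$, $p_\lambda$ and $p_\lambda'$.

The rest uses only (P1)–(P3). Let $w$ be a limit point. The nonincreasing values $F(\phi^{(k)})$ tend to $F(w)$, so (5) gives $F(w)\le Q(\phi|\phi^{(k)})$ for all $\phi$ and $k$. Passing to the limit along a subsequence tending to $w$, we obtain

$$
F(w)\le Q(\phi|w)=F(\phi)+o(\|\phi-w\|).
$$

Put $\phi=w+\tau\varepsilon$, subtract $F(w)$, divide by $\tau$ and let $\tau\to0+$. ∎

### Proof of Theorem 3

By the second half of the preceding proof, every limit point is Dini stationary, and hence Clarke stationary. So there are finitely many limit points, and $F$ takes the value $\lim_kF(\phi^{(k)})$ at each of them.

Let $(w,z)$ be a limit point of the pairs $(\phi^{(k)},\phi^{(k+1)})$. By (5), $Q(\phi^{(k+1)}|\phi^{(k)})\le F(\phi^{(k)})$. In the limit, $Q(z|w)\le F(w)=F(z)$, and strict majorization forces $z=w$. Since the iterates are bounded, it follows that $\|\phi^{(k+1)}-\phi^{(k)}\|\to0$.

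Choose $\delta>0$ so that distinct limit points are more than $3\delta$ apart. For all large $k$, the iterate $\phi^{(k)}$ lies within $\delta$ of some limit point, and the next step is shorter than $\delta$. From then on the iterates stay within $\delta$ of the same limit point. That point is therefore the only limit point, and the sequence converges to it. ∎
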